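# Closing the Duality Gap in the Drift Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average cost control of a reflected Brownian motion on a bounded interval whose drift is chosen from $m$ rates, with a positive fixed cost for each change. Ormeci Matoglu, Vande Vate and Wang proved strong duality for this problem by showing that a discretization with $N$ points leaves a gap of order at most $1/N$. We determine the best exponent. For continuous running costs and bounded data, a regular grid leaves a gap $O(1/(K_*N^2))$, uniformly in $m$, where $K_*\le1$ is a lower bound on the changeover costs. Some grid with $O(m2^m/K_*)$ points leaves no gap, and both the primal and the dual optimum are attained. Conversely, for every $\nu>0$ there are instances with linear holding costs and only $O(\log(1/\epsilon))$ rates in which every $\epsilon$-optimal control band policy has $\Omega(\epsilon^{-1/2+\nu})$ bands. For linear holding costs we also compute a policy and a lower bound within $\epsilon$ of each other in $O(\epsilon^{-1/2}\log(1/\epsilon))$ operations on real numbers, up to factors polynomial in $m$, $1/K_*$ and the logarithm of the largest changeover cost.

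## 1. Introduction

Consider a facility whose backlog moves as a Brownian motion and whose manager can pay a fixed charge to move from one capacity level to another. The manager also pays for capacity, for delay, and for the idling and rejections that keep the backlog in a given range. Ormeci Matoglu and Vande Vate (2011) restrict the changes to a finite set $\mathcal S$ of backlog levels and solve the restricted problem by linear programming. Ormeci Matoglu, Vande Vate and Wang (2015), henceforth OVW, refine $\mathcal S$ to prove their Theorem 3.1: the infimum of the average cost equals the supremum of a family of functional lower bounds.

That theorem does not say whether either extremum is attained, and its proof uses on the order of $1/\epsilon$ points to reach a gap of $\epsilon$. OVW also propose a column generation scheme that chooses the points adaptively and is much faster than a regular grid in their experiments. In this paper we determine how fast the gap can be closed. On the order of $\epsilon^{-1/2}$ equally spaced points suffice, and no way of choosing the points improves this exponent in the worst case, even with logarithmically many rates.

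Optimal policies are known under further assumptions. Rath (1977), Chernoff and Petkau (1978) and Ormeci Matoglu, Vande Vate and Yu (2019) treat two rates. The closest result for many rates is that of Vande Vate (2021). With proportional changeover costs and a condition on the processing costs, he finds an optimal policy that uses each rate on a single interval. Our examples show that with general costs exponentially many intervals can be necessary. Recently, Xia and Yao (2026) solved a discounted two-mode Ornstein–Uhlenbeck problem, and Miao (2026) obtained ordered thresholds in a finite horizon problem without changeover costs.

Several of our tools are established ones. The optimality equations of optimal switching and the regularity of their solutions go back to Evans and Friedman (1979) and, for average costs, to Menaldi, Perthame and Robin (1990). That a small displacement of a smooth stopping boundary has a second order cost is familiar; see, for example, Dupuis and Wang (2005). Our algorithm uses the convex hull solution of stopping problems (Dayanik and Karatzas, 2003) and induction on the number of switches (Bayraktar and Egami, 2010). Fearnley, Ibsen-Jensen and Savani (2020) show that near-optimal strategies in certain deterministic two-player timed games need exponentially many change points. Our lower bound is in that spirit, but it has a single controller, concerns recurrent behavior and identifies the exponent.

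Our contributions are the following. (1) We improve the duality gap from first to second order in the mesh, uniformly in the number of rates. (2) We show that both extrema are attained, the primal one by a policy with finitely many bands. (3) We prove that the exponent in (1) is optimal among all discretizations. (4) For linear holding costs, we give an algorithm whose operation count has the same exponent.

In §2 we define the problem and in §3 we state the results. The second order bound is proved in §4 and attainment in §5. We describe the algorithm in §6 and the matching lower bound in §7.

## 2. The Brownian drift control problem

Let $\Lambda$ be a set of $m\ge2$ drift rates, with variances $\sigma^2(u)>0$. A policy $\Phi$ is a non-anticipating, piecewise constant process $\mu(t)\in\Lambda$ with finitely many changes in finite time. It determines the process
$$X(T)=X(0)+\int_0^T\mu(t)\,dt+\int_0^T\sigma(\mu(t))\,dB(t)+A(T)-R(T)\in[0,\Theta],$$
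where $A$ and $R$ are the minimal controls at $0$ and $\Theta$. They cost $U\ge0$ and $M\ge0$ per unit. A change from $u$ to $v\ne u$ costs $K(u,v)>0$, and $K(u,u)=0$. Running costs accrue at a rate $r(x,u)$ that is continuous in $x$. Adding a constant, we assume $r\ge0$. The model of OVW is the *linear case* $r(x,u)=c(u)+hx$.

Let $J(T)$ be the expected total cost up to time $T$, and put
$$\mathrm{AC}(\Phi)=\limsup_{T\to\infty}J(T)/T,\qquad \gamma^*=\inf_\Phi \mathrm{AC}(\Phi).$$

As in the linear program of OVW, several changes may be made at one instant. We may therefore replace $K$ by its shortest path closure and assume the triangle inequality. This does not alter the lower bound conditions below. Write
$$K_*=\min\Big\{1,\min_{u\neq v}K(u,v)\Big\},\qquad K^*=\max_{u,v}K(u,v).$$
Fix an upper bound $D$ on $\Theta$, $1/\Theta$, $U$, $M$, $r$, $|u|$, $\sigma^2(u)$ and $1/\sigma^2(u)$. Throughout, $C$ denotes a constant that depends only on $D$ and may change from line to line. In particular it does not depend on $m$ or $K$.

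A *control band* $(u,I)$ consists of a rate and an interval that is open relative to $[0,\Theta]$. A *control band policy* has a collection of bands covering $[0,\Theta]$. It keeps the rate of its current band until $X$ leaves $I$, and then moves to a band containing the exit point. It is *deterministic* if each exit has one prescribed successor, and *non-overlapping* if bands with the same rate are disjoint.

For $\mathcal S\subseteq[0,\Theta]$, let $\mathcal P(\mathcal S)$ be the set of policies that, after time $0$, change the rate only when $X\in\mathcal S$. A *grid* is a set $\mathcal S=\{s_1,\dots,s_N\}$ with $N\ge2$ and $0=s_0<s_1<\dots<s_{N+1}=\Theta$. Its *mesh* is $\delta=\max_j(s_{j+1}-s_j)$.

Call a continuous function *piecewise smooth* if its derivative is piecewise Lipschitz, with finitely many pieces. Such functions satisfy the smoothness conditions of OVW. Let $\mathcal L_uq=\frac12\sigma^2(u)q''+uq'$. A scalar $\gamma$ and piecewise smooth functions $f=(f_u)_{u\in\Lambda}$ satisfy the *lower bound conditions* if, for all $u,v$,
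$$\mathcal L_uf_u+r(\cdot,u)\ge\gamma\ \text{ a.e., and every jump of } f_u' \text{ is upward},\tag{2.1}$$
$$f_u'(0)\ge-U,\qquad f_u'(\Theta)\le M,\tag{2.2}$$
$$f_u-f_v\le K(u,v).\tag{2.3}$$

Part (a) of the next lemma is essentially Proposition 2.1 of OVW.

**Lemma 2.1.** *(a) If (2.1) and (2.2) hold, and (2.3) holds at the points of $\mathcal S$, then $\mathrm{AC}(\Phi)\ge\gamma$ for every $\Phi\in\mathcal P(\mathcal S)$.*

*(b) Let $\Phi$ be a deterministic control band policy with finitely many bands, and let $0\le\tau<1$. Suppose each band $(u,I)$ carries a piecewise smooth function $q$ such that:*

- *$\mathcal L_uq+r(\cdot,u)\le\gamma$ a.e. on $I$, and $q'$ has no upward jump in $I$;*
- *$q'(0)=-U$ if $0\in I$, and $q'(\Theta)=M$ if $\Theta\in I$;*
- *$q(x)-\tilde q(x)\ge(1-\tau)K(u,v)$ at each exit $x$, where the successor has rate $v$ and function $\tilde q$.*

*Then $\mathrm{AC}(\Phi)\le\gamma/(1-\tau)$.*

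*Proof.* While the rate is $u$, the Itô–Tanaka formula gives
$$dq(X)=\mathcal L_uq\,dt+q'(0)\,dA-q'(\Theta)\,dR+\tfrac12\sum_x\big(q'(x+)-q'(x-)\big)\,dL^x+\sigma q'\,dB,\tag{2.4}$$
where $L^x$ is local time. In (a) we may assume $J(T)<\infty$. Applying (2.4) to $f_{\mu(t)}$ between changes and summing gives $J(T)\ge\gamma T-O(1)$.

In (b), bands are entered at finitely many points, none of which is an exit of the band entered. The expected number of changes by time $T$ is therefore finite. Since all costs are nonnegative, the same summation gives $(1-\tau)J(T)\le\gamma T+O(1)$. □

## 3. Main results

Our first theorem strengthens Theorem 3.1 and Corollary 3.1 of OVW.

**Theorem 3.1.** *(i) For every grid $\mathcal S$ of mesh $\delta$, the minimum $\gamma_{\mathcal S}$ of $\mathrm{AC}$ over $\mathcal P(\mathcal S)$ is attained by a deterministic non-overlapping control band policy. There is a pair $(\gamma,f)$ satisfying the lower bound conditions with*
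$$\gamma\le\gamma^*\le\gamma_{\mathcal S}\le\gamma+C\delta^2/K_*.$$

*(ii) There is an $f$ with Lipschitz derivatives such that $(\gamma^*,f)$ satisfies the lower bound conditions. There is a deterministic non-overlapping control band policy with average cost $\gamma^*$ and at most $Cm2^m/K_*$ bands. Hence $\gamma_{\mathcal S}=\gamma^*$ for some grid with at most $Cm2^m/K_*$ points.*

The next result shows that the exponent in (i) cannot be improved by choosing the points adaptively.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. For all integers $n\ge1$ and $b\ge2$ there is an instance of the linear case with*
$$\sigma^2\equiv2,\quad h>0,\quad D\le C_0,\quad m=3n(b+1)+3,\quad K_*\ge 1/m,\quad K^*\le C_0m,$$
*in which, for every set $\mathcal S$ of at most $b^n/2$ points and every $\Phi\in\mathcal P(\mathcal S)$,*
$$\mathrm{AC}(\Phi)\ge\gamma^*+C_0^{-n}\,b^{-2n-3}.$$

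Taking $b=2$ shows that the bound in Theorem 3.1(ii) must be exponential in $m$. Taking $b$ large gives the following.

**Corollary 3.1.** *For each $\nu\in(0,1/2)$ there is a constant $C_\nu$ such that, for all small $\epsilon$, one of these instances has $m\le C_\nu\log(1/\epsilon)$ and the following property. If $\Phi\in\mathcal P(\mathcal S)$ and $\mathrm{AC}(\Phi)\le\gamma^*+\epsilon$, then $|\mathcal S|\ge\epsilon^{-1/2+\nu}/C_\nu$. In particular, every $\epsilon$-optimal control band policy has at least $\epsilon^{-1/2+\nu}/(2C_\nu)$ bands.*

Finally, the same exponent can be achieved computationally. We count arithmetic operations, comparisons, square roots and exponentials of real numbers.

**Theorem 3.3.** *In the linear case, given $0<\epsilon\le1/2$, one can compute a deterministic non-overlapping control band policy $\Phi$ and a pair $(\gamma,f)$ satisfying the lower bound conditions, with $\mathrm{AC}(\Phi)-\gamma\le\epsilon$, in at most*
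$$C\,\epsilon^{-1/2}\,m^5K_*^{-4}\log\frac{m(1+K^*)}{K_*\epsilon}$$
*operations.*

On the instances of Corollary 3.1 this count is $\epsilon^{-1/2}$ times a power of $\log(1/\epsilon)$. So no method that lists the bands of an $\epsilon$-optimal policy, with polynomial dependence on $m$, $1/K_*$ and $K^*$, has a smaller exponent.

## 4. The controlled random walk and its relative value functions

We use the random walk of OVW. Fix a grid, start $X$ at $s_j$ with rate $u$, and run it until it reaches another point of $\mathcal S$. Let $t(j,u)$ and $g(j,u)$ be the expected duration and cost of this step. For a function $\alpha$ on the states $(j,u)$, let $P\alpha(j,u)$ be its expected value after the step. Define the reduced cost
$$\mathrm{rc}_\gamma\alpha=g-\gamma t+P\alpha-\alpha .$$
The dual linear program of OVW maximizes $\gamma$ subject to
$$\mathrm{rc}_\gamma\alpha\ge0,\qquad \alpha(j,u)-\alpha(j,v)\le K(u,v).\tag{4.1}$$

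Following their Lemma 5.2, we associate with $(\gamma,\alpha)$ the *relative value functions* $f_u$. These are continuous, equal $\alpha(j,u)$ at $s_j$, solve $\mathcal L_uf_u+r=\gamma$ on each cell $(s_j,s_{j+1})$, and have $f_u'(0)=-U$ and $f_u'(\Theta)=M$. Applying (2.4) over one step shows that
$$f_u'(s_j+)-f_u'(s_j-)\ \text{ is a positive multiple of }\ \mathrm{rc}_\gamma\alpha(j,u).\tag{4.2}$$

The next two lemmas turn approximate solutions into lower bounds and policies.

**Lemma 4.1.** *Suppose $|\gamma|\le C$, $\mathrm{rc}_\gamma\alpha\ge0$, and $\alpha(j,u)-\alpha(j,v)\le K(u,v)+e$ for all $j,u,v$, where $e\ge0$. Then $|f_u'|\le C$ and $|f_u''|\le C$ on each cell. Moreover, the pair $(\gamma,f)$ divided by $1+(e+C\delta^2)/K_*$ satisfies the lower bound conditions.*

*Proof.* The function $\exp(2ux/\sigma^2(u))f_u'(x)$ has derivative at least $-C$ on each cell, and by (4.2) it jumps only upward. Integrating from $0$ bounds $f_u'$ below, and integrating from $\Theta$ bounds it above. The differential equation then bounds $f_u''$.

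Put $\Delta=f_u-f_v$, so that $|\Delta''|\le C$ on each cell. On an interior cell, $\Delta$ exceeds the larger of its end values by at most $C\delta^2$. On the two end cells $|\Delta'|\le C\delta$, because $\Delta'(0)=\Delta'(\Theta)=0$. Hence, for $u\neq v$,
$$f_u-f_v\le K(u,v)+e+C\delta^2\le\big(1+(e+C\delta^2)/K_*\big)K(u,v).$$
Division gives (2.3). It preserves (2.1) and (2.2) because $r,U,M\ge0$. □

**Lemma 4.2.** *Let $0\le\tau<1$. Suppose that at each state either $\mathrm{rc}_\gamma\alpha(j,u)\le0$, or $\alpha(j,u)-\alpha(j,v)\ge(1-\tau)K(u,v)$ for some $v\ne u$. Then some deterministic non-overlapping control band policy $\Phi\in\mathcal P(\mathcal S)$ has $\mathrm{AC}(\Phi)\le\gamma/(1-\tau)$. It can be found in $O(m^2N)$ operations.*

*Proof.* Call a state *holding* if $\mathrm{rc}_\gamma\alpha\le0$ there. From any other state $(j,u)$, follow changes of the second kind. Each decreases $\alpha$ strictly, so they end at a holding state $(j,v)$. By the triangle inequality, $\alpha(j,u)-\alpha(j,v)\ge(1-\tau)K(u,v)$.

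For each maximal run $(j,u),\dots,(k,u)$ of holding states, take the band with rate $u$ and interval $(s_{j-1},s_{k+1})$. Include $0$ if $j=1$ and $\Theta$ if $k=N$. At each exit, change to the holding state just found. These bands cover $[0,\Theta]$ and do not overlap. By (4.2), Lemma 2.1(b) applies to the functions $f_u$. □

To produce solutions we discount. For $0<\lambda\le1$ let
$$(\mathcal TV)(j,u)=\min_{v\in\Lambda}\Big\{K(u,v)+\frac{(g+PV)(j,v)}{1+\lambda t(j,v)}\Big\}.$$
This map is monotone and is a contraction in the maximum norm. Let $V$ be its fixed point.

**Lemma 4.3.** *We have $g+PV-V\ge\lambda tV$ and $V(j,u)\le K(u,v)+V(j,v)$. For each $(j,u)$ there is a rate $v$, possibly $u$ itself, with*
$$V(j,u)=K(u,v)+V(j,v),\qquad (g+PV-V)(j,v)=\lambda\, t(j,v)V(j,v).\tag{4.3}$$
*Moreover $0\le\lambda V\le C$, each $V(\cdot,u)$ is $C$-Lipschitz as a function of $s_j$, and $\max V-\min V\le C+K^*$.*

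*Proof.* The first inequality comes from taking $v=u$ in $\mathcal T$, and the second from the triangle inequality. Together they show that a minimizer in $\mathcal T$ satisfies (4.3). Clearly $V\ge0$.

Let $p$ be the quadratic with $p'(0)=-U$, $p'(\Theta)=M$ and minimum $0$ on $[0,\Theta]$. By (2.4), $g+Pp-p\le Ct$. So $\bar V=p+C/\lambda$ satisfies $\mathcal T\bar V\le\bar V$, and hence $V\le\bar V$. Finally, $(\lambda\min V,V)$ satisfies (4.1), and Lemma 4.1 gives the remaining bounds. □

*Proof of Theorem 3.1(i).* Let $\lambda\to0$ along a subsequence on which $\lambda V$ and $V-\min V$ converge and the choices in (4.3) are constant. By Lemma 4.3 the limits are a constant $\gamma_{\mathcal S}\in[0,C]$ and a function $\alpha$ satisfying (4.1). For each $(j,u)$ there is a $v$ with
$$\alpha(j,u)=K(u,v)+\alpha(j,v),\qquad \mathrm{rc}_{\gamma_{\mathcal S}}\alpha(j,v)=0.\tag{4.4}$$
Lemma 4.2 with $\tau=0$ gives a policy in $\mathcal P(\mathcal S)$ of cost at most $\gamma_{\mathcal S}$. By (4.2) and Lemma 2.1(a), no policy in $\mathcal P(\mathcal S)$ costs less. Lemma 4.1 with $e=0$ gives a pair satisfying the lower bound conditions with $\gamma=\gamma_{\mathcal S}/(1+C\delta^2/K_*)$. □

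**Observation 1.** Lemma 4.1 applies to any optimal solution of (4.1). The second order bound therefore requires only a rescaling of the functions that OVW already compute.

## 5. Attainment

We first pass to the limit in the relative value functions. We then extract a finite set of bands that the process never leaves.

**Lemma 5.1.** *There are functions $f_u$ with Lipschitz derivatives such that $(\gamma^*,f)$ satisfies the lower bound conditions, (2.2) holds with equality, and $|f_u'|\le C$. Moreover $\mathcal L_uf_u+r=\gamma^*$ on the open set*
$$O_u=\{x\in(0,\Theta):f_u(x)<f_v(x)+K(u,v)\text{ for all }v\ne u\}.$$

*Proof.* Take regular grids with $\delta\to0$, and the relative value functions of the solutions (4.4). We claim that each jump of $f_u'$ is at most $C\delta$.

Given $(j,u)$, choose $v$ as in (4.4) and put $\Delta=f_u-f_v$. Then $f_v'$ is continuous at $s_j$, and $s_j$ maximizes $\Delta$ over $\mathcal S$. The cell to the right of $s_j$ contains a point where $\Delta'\le0$, and the cell to the left contains one where $\Delta'\ge0$. For an end cell, use the point $\Theta$ or $0$. Since $|\Delta''|\le C$, we get $\Delta'(s_j+)\le C\delta$ and $\Delta'(s_j-)\ge-C\delta$, which proves the claim.

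Thus $|f_u'(x)-f_u'(y)|\le C(|x-y|+\delta)$. After subtracting a common constant, the Arzelà–Ascoli theorem gives a subsequence along which $f_u$ and $f_u'$ converge uniformly, and the limit of $f_u'$ is Lipschitz. By Theorem 3.1(i), $\gamma_{\mathcal S}\to\gamma^*$. Conditions (2.2) and (2.3) and the integrated form of (2.1) pass to the limit.

On a compact subinterval of $O_u$, (4.4) forces $v=u$ for small $\delta$. There are then no jumps on that subinterval, so the equation also passes to the limit. □

*Proof of Theorem 3.1(ii).* Take $f$ from Lemma 5.1 and let $L\le C$ bound all $|f_u'|$. Each component of $O_u$ defines a band with rate $u$, to which we add $0$ or $\Theta$ if it is an endpoint. There is at least one band, since an interior point $x$ lies in $O_u$ when $u$ minimizes $f_u(x)$.

Let $x$ be an exit of a band with rate $u$. Among the rates $v$ with $f_u(x)=f_v(x)+K(u,v)$, choose one that minimizes $f_v(x)$. Then $x\in O_v$. Otherwise $f_v(x)=f_w(x)+K(v,w)$ for some $w\ne v$, and by the triangle inequality $w$ would be a better choice. Let the band of rate $v$ containing $x$ be the successor at this exit.

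If some band is all of $[0,\Theta]$, let $\Psi$ consist of that band. Otherwise every band has one or two successors. Call a band *long* if its length is at least $K_*/(2L)$. There are at most $Cm/K_*$ long bands.

Consider successive bands $(u_0,I_0),\dots,(u_k,I_k)$ with $k\ge1$ and $u_k=u_0$, where $I_i$ is entered at $x_i$. With $\Delta_i=f_{u_i}-f_{u_0}$,
$$kK_*\le\sum_{i=1}^k\big(f_{u_{i-1}}(x_i)-f_{u_i}(x_i)\big)=\sum_{i=1}^{k-1}\big(\Delta_i(x_{i+1})-\Delta_i(x_i)\big)\le2L\sum_{i=1}^{k-1}|I_i|.$$
So one of $I_1,\dots,I_{k-1}$ is long. It follows that long bands exist, and that fewer than $m$ short bands can occur in succession.

Let $\Psi$ consist of the long bands and all bands reachable from them. Each member is reached from a long band in fewer than $m$ steps, so $|\Psi|\le Cm2^m/K_*$.

In either case the union of the intervals of $\Psi$ is relatively open and contains its boundary, so it is $[0,\Theta]$. Thus $\Psi$ defines a deterministic non-overlapping control band policy. By Lemma 2.1 its cost is $\gamma^*$. Any grid containing its exits has $\gamma_{\mathcal S}=\gamma^*$. □

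## 6. Solving the discretized problem

The linear program has $mN$ states, but its solution is determined by only $O(m/K_*)$ of them. This allows a running time nearly linear in $N$.

We use the ellipsoid method in the following form (Bubeck, 2015, Theorem 2.4). Suppose a compact convex set in $\mathbb R^d$ lies in a known ball of radius $R_1$ and contains a ball of radius $R_0$. Suppose a linear function is bounded on it by $R_2>e$ in absolute value. Then a point of the set within $e$ of the maximum can be found with $O(d^2\log(2R_1R_2/(eR_0)))$ calls to a separation oracle, and $O(d^2)$ further operations per call.

In the linear case, each coefficient of $t$, $g$ and $P$ is a value of the solution of a constant coefficient differential equation and takes $O(1)$ operations to compute. We use a regular grid. Applying (2.4) to $(x-s_j)^2$ gives $t_*:=\min t\ge\delta^2/C$.

**Lemma 6.1.** *For $0<e\le1/2$, one can compute $\alpha$ with $\|\alpha-V\|_\infty\le e$ in at most*
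$$C\big(m^5K_*^{-3}N+m^4K_*^{-4}\big)\log\frac{mN}{K_*\lambda e}$$
*operations.*

*Proof.* Let $L\le C$ be the Lipschitz constant of Lemma 4.3. Choose a set $\mathcal G$ of at most $C/K_*$ indices, including $1$ and $N$, such that consecutive members are either adjacent on the grid or at distance at most $K_*/(4L)$. Call the part of the grid between consecutive members a *window*. Put $d=m|\mathcal G|$.

Interpret $\mathcal T$ as a decision process. A change costs $K$, and a step from $(j,u)$ costs $g/(1+\lambda t)$ and discounts all later costs by $1/(1+\lambda t)$. For $y\in\mathbb R^{\mathcal G\times\Lambda}$, let $y^{(l)}$ be the least expected cost of reaching $\mathcal G$ with at most $l$ changes, with terminal cost $y$. Thus $y^{(l)}=y$ on $\mathcal G$. Write $\bar y=y^{(m-1)}$.

We claim that $\bar y=V$ when $y=V|_{\mathcal G}$. By the inequalities in Lemma 4.3, every strategy costs at least $V$, and the rule (4.3) costs exactly $V$. Suppose that rule returned to a rate after $k\ge1$ changes within one window. Summing the first equality of (4.3) over these changes, and moving all of them to one point by the Lipschitz bound, would give $kK_*\le2kL\cdot K_*/(4L)$. This is impossible. So the rule makes at most $m-1$ changes in a window, which proves the claim.

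Next we compute $\bar y$. On a window, $y^{(0)}(\cdot,u)$ solves a tridiagonal system. For $l\ge1$, $y^{(l)}(\cdot,u)$ is the largest function $w$ with the given end values that satisfies, inside the window,
$$(1+\lambda t)w\le g+Pw,\qquad w\le\min_{v\ne u}\{K(u,v)+y^{(l-1)}(\cdot,v)\}.$$
Let $\varphi$ and $\psi$ solve $(1+\lambda t)w=Pw$ with end values $(1,1)$ and $(0,1)$. Then $\varphi>0$ and $\psi/\varphi$ is strictly increasing. The first inequality says exactly that $(w-y^{(0)})/\varphi$ is a convex function of $\psi/\varphi$. So $w$ is obtained from the lower convex hull of a sorted list of points, in linear time. Altogether, $\bar y$ and an optimal strategy take $O(m^3N)$ operations.

Put $\Xi(y)=(\mathcal T\bar y)|_{\mathcal G}$. This map is monotone, it is a contraction, and by the claim its fixed point is $V|_{\mathcal G}$. Each component is a minimum of affine functions of $y$, one for each strategy. Hence
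$$\mathcal K=\{y:\ -1\le y\le\Xi(y)\}$$
is convex, and $V|_{\mathcal G}$ is its componentwise largest element. It lies in $[-1,C/\lambda]^d$. Since costs are nonnegative, it contains the cube $[-1,-1/(1+\lambda t_*)]^d$.

If a component of $y\le\Xi(y)$ fails, the affine function of the optimal strategy gives a separating inequality. Its coefficients are found by evaluating that strategy on $d+1$ vectors, at $O(m^2N)$ operations each. So one call to the oracle costs at most $Cm^3N/K_*$.

Maximize the sum of the coordinates over $\mathcal K$ to within $e$. The result satisfies $V|_{\mathcal G}-e\le y\le V|_{\mathcal G}$. Since $y\mapsto\bar y$ is nonexpansive, $\alpha=\bar y$ has the required accuracy. The operation count follows from $d\le Cm/K_*$. □

*Proof of Theorem 3.3.* For a small constant $c_0$ depending on $D$, take the coarsest regular grid with $\delta^2\le c_0K_*\epsilon$. Let $\lambda=c_0\epsilon/(1+K^*)$ and $e=c_0\epsilon\delta^2$. Compute $\alpha$ by Lemma 6.1 and put
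$$\gamma_-=\lambda(\min\alpha-e)-2e/t_*,\qquad \gamma_+=\lambda(\max\alpha+e)+2e/t_* .$$
Replacing $V$ by $\alpha$ changes each reduced cost, and each difference between two states, by at most $2e$. By Lemma 4.3, then, $(\gamma_-,\alpha)$ satisfies the hypotheses of Lemma 4.1 with $2e$ in place of $e$. Likewise $(\gamma_+,\alpha)$ satisfies those of Lemma 4.2 with $\tau=2e/K_*$.

The cost of the resulting policy exceeds the resulting lower bound by at most
$$C\big(\lambda(1+K^*)+e/t_*+(e+\delta^2)/K_*\big)\le Cc_0\epsilon\le\epsilon.$$
Since $N\le C(K_*\epsilon)^{-1/2}$, Lemma 6.1 gives the stated count. □

## 7. The limits of column generation

We prove Theorem 3.2 by designing the relative value functions first and reading the costs off from them. The policy they describe descends a tree of nested bands with $b$ branches at each of $n$ levels. It changes rate at one of $b^n$ leaves, climbs back and starts again. All nodes on a level share the same rates, so $O(nb)$ rates suffice.

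We call the rates *modes* and assign their drifts in §7.3. Each mode will carry a finite set of functions, called *pieces*, and each piece will have an interval. We also define a directed graph on the modes, with arc costs $k(u,v)$. For an arc $(u,v)$, the *slack* from a piece $q$ of $u$ to a piece $\tilde q$ of $v$ is the function $\tilde q+k(u,v)-q$. The state space is $[-1000,50]$, a translate of $[0,1050]$.

### 7.1. The tree

Let $t_0=0$ and $t_i=1+i/b$ for $1\le i\le b$. Put
$$a_i=-\frac{t_i+t_{i+1}}2\ \ (i<b),\qquad a_b=-4,\qquad d_0=\frac19,\qquad d_i=\frac{t_i^2}{2(8-t_i)}\ \ (i\ge1),$$
$$\omega=\frac1{28b},\qquad\rho=\frac{\omega}{100},\qquad\kappa=\frac{\rho^2}2 .$$
The points $d_1<\dots<d_b$ lie in $[1/14,1/3]$. They are at least $4\omega$ apart, since $t^2/(2(8-t))$ has derivative greater than $1/7$ on $[1,2]$. Define the parabolas
$$G_i(\xi)=-(8-t_i)\xi^2+t_i^2\xi,\qquad H_y(\xi)=\xi^2-2y\xi .$$
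For $i\ge1$, $G_i$ has its maximum at $d_i$.

Each level $j=0,\dots,n-1$ has a mode for each of $G_0,\dots,G_b$, and a mode for each $H_y$ with $y\in\{d_l\pm\omega:1\le l\le b\}\cup\{-30,1\}$. Level $n$ has the single mode $H_0$.

For $1\le i\le b$ let
$$(\mathcal C_iQ)(\xi)=-\tfrac32(\xi-d_i)^2+\kappa\,Q\big((\xi-d_i)/\rho\big).$$
The mode $Q$ on level $j$ has one piece for each word $w=i_1\cdots i_j\in\{1,\dots,b\}^j$, namely
$$Q^w(x)=9x^2+(\mathcal C_{i_1}\cdots\mathcal C_{i_j}Q)(x).$$
The operator $\mathcal C_i$ sends a leading coefficient $\ell$ to $(\ell-3)/2$. So all pieces of one mode have the same second derivative, which lies in $[2,20]$.

Let $z_w=\sum_{l=1}^jd_{i_l}\rho^{l-1}$, and call $\xi=(x-z_w)/\rho^j$ the *local coordinate* at $w$. Then
$$\tilde Q^w-Q^w=\kappa^j(\tilde Q-Q)(\xi),\qquad \tilde Q^{wi}-Q^w=\kappa^j(\mathcal C_i\tilde Q-Q)(\xi).\tag{7.1}$$

The table lists the arcs leaving the $G$ modes of level $j$. By (7.1) and direct expansion, a suitable arc cost, independent of $w$, makes the slack equal to $\kappa^j$ times the last column.

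| From | To | Slack divided by $\kappa^j$ |
|---|---|---|
| $G_i^w$, $i<b$ | $G_{i+1}^w$ | $(t_{i+1}-t_i)(\xi-a_i)^2$ |
| $G_b^w$ | $H_{-30}^w$ | $7(\xi-a_b)^2$ |
| $G_0^w$ | $H_1^w$ | $9(\xi-d_0)^2$ |
| $G_i^w$, $i\ge1$, $j<n-1$ | $G_0^{wi}$ | $(\frac52-t_i)(\xi-d_i)^2$ |
| $G_i^w$, $i\ge1$, $j=n-1$ | $H_0^{wi}$ | $(7-t_i)(\xi-d_i)^2$ |

Each coefficient in the last column is at least $1/b$. These arc costs are nonnegative: evaluate the slack at $\xi=0$ in the first three rows and at $\xi=d_i$ in the last two. Give $G_i^w$ the interval $a_i<\xi<d_i$.

There is also an arc from each mode $H_{y'}$ on level $j+1$ to each mode $H_y$ on level $j$ with $y=d_l\pm\omega$. Writing $e_i=d_i-\rho y'/2$, we have
$$H_y-\mathcal C_iH_{y'}=2\Big(\xi-\frac{y+e_i}2\Big)^2+\frac{(y-e_i)^2}2-y^2-\frac{\rho^2y'^2}4.\tag{7.2}$$
Choose the arc cost so that the slack from $H_{y'}^{wl}$ to $H_y^w$ has minimum zero. Evaluating at $\xi=d_l$ shows that this cost is at least $\kappa^jd_l(2y-d_l)\ge0$. For $i\neq l$,
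$$|y-e_i|\ge3\omega-15\rho\ge\omega+15\rho\ge|y-e_l|.$$
By (7.2), the slack from $H_{y'}^{wi}$ to $H_y^w$ is therefore nonnegative for every $i$.

For $i=l$ the slack vanishes at $\xi=(y+e_l)/2\in[0,1]$. In the local coordinate at $wl$, this is the point $\pm50-y'/4$. Give $H_{y'}^{wl}$ the interval between these two points. In its own coordinate this interval contains $[-4,1]$, and hence every point at which a slack into this piece has been made to vanish.

### 7.2. Closing the cycle

Set $U=30000$ and $M=1080$. Add two modes, each with a single piece:
$$Y(x)=11x^2-20x,\qquad Z(x)=\beta(e^{-x}+x-1),\qquad \beta=U/(e^{1000}-1).$$
This makes $m=3n(b+1)+3$ modes. We have $Y'(50)=M$, $Z'(-1000)=-U$ and $Z''+Z'=\beta$. Also $0\le Z(x)\le0.03x^2$ on the state space, because $Z(x)/x^2=\beta\int_0^1(1-s)e^{-sx}ds$ is decreasing. Add the following arcs.

- From each level $0$ piece $10x^2-2yx$ of a mode $H_y$ to $Y$, with cost $(10-y)^2$. The slack is $(x-10+y)^2$, which vanishes at $10-y\in[9,40]$.
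- From each of these pieces, and from $Y$, to $Z$. If $q$ is the piece, the cost is $\max(q-Z)$. The function $q-Z$ is increasing at $-1000$, exceeds $9\cdot10^6$ there, and is less than $2\cdot10^5$ on $[-100,50]$. So the slack vanishes at some $x_q\in(-1000,-100)$.
- From $Z$ to the level $0$ piece $x^2$ of $G_0$, with cost $0$. The slack is at least $x^2/2$ and vanishes at $0$.

Give the level $0$ piece $q$ of $H_y$ the interval $(x_q,10-y)$. Give $Y$ the interval $(x_Y,50]$ and $Z$ the interval $[-1000,0)$.

The graph is strongly connected. Number the modes by $\mathrm{ht}(u)\in\{0,\dots,m-1\}$ in the following order: $Z$, then $Y$, then the $H$ modes by increasing level, then the $G$ modes by decreasing level and, within a level, by decreasing index. Every arc except the one leaving $Z$ decreases $\mathrm{ht}$.

Put $o(Z)=1$, and $o(u)=\mathrm{ht}(u)/m$ for the other modes. Add $o(u)$ to each piece of $u$, and add $o(u)-o(v)$ to $k(u,v)$. The slacks are unchanged, and every arc cost now lies between $1/m$ and an absolute constant. Let $K$ be the shortest path distance for these costs.

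**Lemma 7.1.** *(i) For each arc $(u,v)$, every piece of $u$ has nonnegative slack to some piece of $v$.*

*(ii) At each exit of its interval, a piece has zero slack to a piece whose interval contains that point.*

*(iii) On the state space, $-22020\le Y'\le M$, and $-22020\le q'\le M-20$ for every piece $q$ other than $Y$ and $Z$.*

*Proof.* Parts (i) and (ii) were checked in the construction. For (iii), note that $Y'(-1000)=-22020$. Follow slacks that have a zero from $q$ to an $H$ piece, then up to level $0$, and then to $Y$. Up to a constant, this writes $Y-q$ as a sum of positive multiples of squares $(x-a)^2$ with $a\in[-4,40]$, the last with coefficient $1$. Hence $q'(-1000)\ge Y'(-1000)$ and $q'(50)\le Y'(50)-20$. Convexity finishes the proof. □

### 7.3. The cost of missing the leaves

Let $|\mathcal S|\le b^n/2$. Call a word $w$ of length $n$ *missed* if $z_w$ is at distance at least $\rho^n$ from $\mathcal S$. If two such words first differ in position $l$, their points are at least $\rho^{l-1}(4\omega-\rho)>2\rho^n$ apart. So at least $b^n/2$ words are missed.

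Run a driftless Brownian motion through the intervals of the $G$ pieces, following the table, until it reaches an $H$ piece. For a $G$ piece $q$, let $\pi_q(x)$ be the probability that, starting at $x$ in $q$, this $H$ piece is $H_0^w$ for a missed word $w$ of length $n$. The function $\pi_q$ is affine on the interval of $q$, and we extend it affinely. Its slope in the local coordinate is at most $2$ in absolute value, because the interval has length at least $1/2$. For all other pieces put $\pi_q=0$.

**Lemma 7.2.** *For the level $0$ piece $q$ of $G_0$, we have $\pi_q(0)\ge\frac12\,200^{-n}$.*

*Proof.* Start at $\xi=0$ in $G_0^w$. The walk reaches $G_1^w$ with probability $d_0/(d_0-a_0)\ge1/10$. From there it reaches $G_i^w$ with probability
$$\prod_{l=1}^{i-1}\frac{d_l+|a_{l-1}|}{d_l+|a_l|}\ge\frac{|a_0|}{|a_{i-1}|}\ge\frac14.$$
It then exits at $d_i$ with probability $(a_{i-1}-a_i)/(d_i-a_i)\ge1/(5b)$. So each word of length $n$ is reached with probability at least $(200b)^{-n}$. □

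Put
$$\zeta=\frac{200^{-n}}{2m},\qquad\eta=\frac{\zeta\kappa^n}{4b},$$
and perturb each piece $q$ of mode $u$ to $\hat q=q+\eta\big(\pi_q-\zeta\,\mathrm{ht}(u)\big)$.

**Lemma 7.3.** *For each arc $(u,v)$, every perturbed piece of $u$ has slack at least $\eta\zeta/2$ on $\mathcal S$ to some perturbed piece of $v$.*

*Proof.* On every arc not leaving $Z$, the $\mathrm{ht}$ terms add at least $\eta\zeta$ to the slack. With Lemma 7.1(i), this settles the arcs leaving $Y$ and the $H$ modes.

Next take a row of the table, from $q$ to $\tilde q$, and let $s$ be the distance in the local coordinate from the zero of the slack. Suppose first that the row does not lead to a missed word. Then $\pi_{\tilde q}-\pi_q$ vanishes at $s=0$ and has slope at most $4/\rho$ in absolute value. Apart from the $\mathrm{ht}$ terms, the new slack is at least
$$\frac{\kappa^js^2}b-\frac{4\eta s}\rho\ \ge\ -\frac{2b\eta^2}{\kappa^{j+1}}\ \ge\ -\frac{\eta\zeta}2 .$$
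If the row leads to a missed word, then $s\ge\rho$ on $\mathcal S$, and so $\pi_q\le1+2s\le3s^2/\rho^2$ there. The original slack is at least $5\kappa^{n-1}s^2=10\kappa^ns^2/\rho^2$, which exceeds $\eta\pi_q$.

Finally, consider the arc leaving $Z$. By Lemma 7.2, the new slack is at least
$$\tfrac12x^2+\eta\big(m\zeta-2|x|-(m-1)\zeta\big)\ge\eta\zeta-2\eta^2\ge\eta\zeta/2.\qquad\square$$

*Proof of Theorem 3.2.* Let $\epsilon_0=\eta\zeta/1050^2$ and $\theta=10^{-6}\epsilon_0$. Neither depends on $\mathcal S$. Take $\sigma^2=2$ and holding cost $\theta(x+1000)$. Give $Z$ drift $1$ and capacity cost $22-\beta$. Give the other modes distinct drifts in $(0,\theta]$ and capacity costs $22-q''\ge0$, where $q$ is any piece of the mode. This instance satisfies the stated bounds on $D$, $m$, $K_*$ and $K^*$.

By Lemma 7.1(ii), the intervals of the pieces define a deterministic control band policy. Apply Lemma 2.1(b) with $\tau=0$, using the pieces as the functions $q$. Since $K\le k$ on the arcs and all slopes are at most $30000$ in absolute value,
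$$\gamma^*\le22+31050\,\theta.\tag{7.3}$$

For the lower bound, let $\chi_Z=(x+1000)^2/2$, and let $\chi_u=(x-50)^2/2$ for the other modes. Define
$$f_u=\max\{\hat q:\ q\text{ is a piece of }u\}+\epsilon_0\chi_u .$$
We check the hypotheses of Lemma 2.1(a).

- Since $0\le\epsilon_0\chi_u\le\eta\zeta/2$, Lemma 7.3 gives $f_u-f_v\le k(u,v)$ on $\mathcal S$ for every arc. Summing along paths gives (2.3) on $\mathcal S$.
- The perturbations change slopes by at most $2\eta\rho^{1-n}+1050\epsilon_0<1$. They leave the slope of $Y$ at $50$ and that of $Z$ at $-1000$ unchanged. Lemma 7.1(iii) and $Z'(50)<1$ give (2.2).
- The derivative of a maximum of parabolas jumps only upward, and the terms $\pi_q$ are affine. For $u\neq Z$ we have $f_u''+c(u)=22+\epsilon_0$ and $|f_u'|\le30000$. Also $\chi_Z''+\chi_Z'\ge1$. So (2.1) holds with $\gamma=22+\epsilon_0-30000\,\theta$.

With (7.3), every $\Phi\in\mathcal P(\mathcal S)$ has $\mathrm{AC}(\Phi)\ge\gamma^*+\epsilon_0/2$. Since $\kappa=1/(2\cdot2800^2b^2)$ and $m\le6nb$,
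$$\frac{\epsilon_0}2=\frac{200^{-2n}\kappa^n}{32\cdot1050^2\,b\,m^2}\ge C_0^{-n}b^{-2n-3}$$
for an absolute constant $C_0$. □

*Proof of Corollary 3.1.* Fix an integer $b\ge\max\{2,C_0^{1/\nu}\}$. The gap in Theorem 3.2 is then at least $b^{-(2+\nu)n-3}$. Let $n$ be the largest integer for which this exceeds $\epsilon$. For small $\epsilon$ we have $1\le n\le\log(1/\epsilon)$ and
$$b^n\ge b^{-3}\epsilon^{-1/(2+\nu)}\ge b^{-3}\epsilon^{-1/2+\nu}.$$
An $\epsilon$-optimal policy in $\mathcal P(\mathcal S)$ requires $|\mathcal S|>b^n/2$, and each band has at most two exits. □

**Observation 2.** In these instances all but one of the drifts are close to zero, and the changeover costs are not proportional. They limit what can be guaranteed for column generation in general, and are consistent with its good performance on the production examples of OVW.
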